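\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pos}{\mathcal{P}_{+}}

\begin{document}

\title[A short proof of the Qiu--Wang theorem]{A short proof of the Qiu--Wang theorem on closed convex cones in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qiu and Wang found a condition on the Gram matrix of a sequence $\{v_n\}_{n=0}^\infty$ in a real Hilbert space under which every vector of the closed convex cone generated by the sequence is the sum of a convergent series $\sum a_nv_n$ with $a_n\ge0$. We deduce their theorem, in full generality, from one elementary inequality for polynomials with non-negative coefficients. The proof also bounds the remainder of the series. As an application, we estimate the truncation error for power series with non-negative coefficients in $L^2([-1,1])$.
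\end{abstract}

\maketitle

\section{Introduction}

\subsection{The closed convex cone generated by a sequence}

Let $\V=\{v_n\}_{n=0}^\infty$ be a sequence in a real Hilbert space $\mathscr{H}$. The finite linear combinations of the $v_n$ with non-negative coefficients form a convex cone $\mathcal{C}[\V]$, whose closure we denote by $\overline{\mathcal{C}}[\V]$. Such cones arise in best approximation, cf.\ \cite{Deutsch,QW}. When the $v_n$ are monomials, one is approximating by polynomials with non-negative coefficients, a subject with applications to the spectra of operators preserving a cone \cite{NW,Toland}.

Following \cite{QW}, we compare $\overline{\mathcal{C}}[\V]$ with the cone
\[
\mathcal{C}[[\V]]:=\Big\{x\in\mathscr{H}\,\Big|\, x=\lim_{N\to\infty}\sum_{n<N}a_nv_n \text{ for some } a_0,a_1,\ldots\ge0\Big\}.
\]
The inclusions $\mathcal{C}[\V]\subset\mathcal{C}[[\V]]\subset\overline{\mathcal{C}}[\V]$ always hold, but the second can be strict even in dimension two. The main theorem of Qiu and Wang gives a sufficient condition for equality.

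Write $\N=\{0,1,2,\ldots\}$ and $\R_+=[0,\infty)$. For a positive Radon measure $\mu$ on $\R_+$, let $s_\mu\in[0,\infty]$ be the supremum of its support, with $s_\mu=0$ if $\mu=0$.

\begin{theorem}[{Qiu--Wang \cite[Theorem 1.1]{QW}}]\label{thm-closed}
Suppose that all moments of the positive Radon measure $\mu$ on $\R_+$ are finite and that
\begin{equation}\label{endpoint}
\mu\big(\R_+\setminus[0,s_\mu)\big)=0.
\end{equation}
Let $w_0,w_1,\ldots$ be vectors of a real Hilbert space $\mathscr{K}$ and let $C>0$ be such that
\begin{equation}\label{dominated}
\Big\|\sum_n a_nw_n\Big\|\le C\Big\|\sum_n a_nt^n\Big\|_{L^2(\mu)}
\end{equation}
for all finite sums with $a_n\ge0$. If $\V=\{v_n\}_{n=0}^\infty\subset\mathscr{H}$ satisfies, for some numbers $\lambda_n>0$,
\begin{equation}\label{gram}
\langle\lambda_nv_n,\lambda_mv_m\rangle_{\mathscr{H}}=\int_{\R_+}t^{m+n}\,d\mu(t)+\langle w_n,w_m\rangle_{\mathscr{K}}\qquad(m,n\in\N),
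\end{equation}
then $\overline{\mathcal{C}}[\V]=\mathcal{C}[[\V]]$. In particular, $\mathcal{C}[[\V]]$ is closed.
\end{theorem}

The purpose of this note is to give a simpler proof of Theorem~\ref{thm-closed}.

\subsection{An inequality for polynomials with non-negative coefficients}

Let $\Pos$ be the set of polynomials with non-negative coefficients. For a polynomial $p(t)=\sum_na_nt^n$ and $N\in\N$, put
\[
R_Np(t):=\sum_{n\ge N}a_nt^n.
\]
Our proof rests on the following observation: uniformly over $p\in\Pos$, the terms of high degree are controlled by the size of $p$ near the right end of the support of $\mu$.

\begin{lemma}\label{lem-tail}
Let $\mu$ be a positive Radon measure on $\R_+$ with finite moments, and let $0<r<s_\mu$. Then all sufficiently large $N\in\N$ satisfy
\begin{equation}\label{N-r}
\int_{[0,r)}(t/r)^{2N}\,d\mu(t)\le\mu\big([r,\infty)\big),
\end{equation}
and \eqref{N-r} implies
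\begin{equation}\label{tail}
\|R_Np\|_{L^2(\mu)}^2\le2\int_{[r,\infty)}p^2\,d\mu\qquad\text{for all }p\in\Pos.
\end{equation}
\end{lemma}

The only earlier proof of Theorem~\ref{thm-closed} known to us is the original one \cite[\S2]{QW}. It starts from a convergent sequence of infinite series in $L^2(\mu)\oplus\mathscr{K}$ and proceeds as follows.
\begin{itemize}
\item[(i)] The series in $L^2(\mu)$ are shown to converge pointwise, and a subsequence of their sums is evaluated at suitable points $\tau_m\uparrow s_\mu$.
\item[(ii)] Limiting coefficients are extracted by a diagonal argument.
\item[(iii)] A limit is exchanged with an infinite sum on each interval $[0,\tau_m]$, which identifies the limit function almost everywhere with a power series.
\item[(iv)] This power series is shown to converge in $L^2(\mu)$.
\item[(v)] A separate double limit argument treats the component in $\mathscr{K}$.
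\end{itemize}
We keep the diagonal argument (ii), and Lemma~\ref{lem-tail} replaces the other four steps. The reason is that the right side of \eqref{tail} is continuous in $p\in L^2(\mu)$. The inequality therefore passes to the limit, where it bounds the remainder of the desired series directly in $\mathscr{H}$. Only finite sums are manipulated, and the limit function is never identified with a power series.

\begin{remark*}
Apart from the diagonal argument, two ingredients of our proof already occur in \cite{QW}: the geometric gain from comparing a point $t$ with a larger point, and the application of \eqref{dominated} to the terms of high degree. The first is classical; compare the continuity theorem for generating functions \cite[Chapter XI]{Feller}. Bounding a polynomial by its values to the right is also a familiar theme for M\"untz spaces, where the inequalities are much deeper \cite{BE}. No result from these works is used below.
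\end{remark*}

\subsection{Applications in function theory}

For monomials on the real line, we recover \cite[Corollary 1.2]{QW} and add to it the error estimate \eqref{rate}.

\begin{corollary}\label{cor-line}
Let $\nu$ be a positive Radon measure on $\R$ whose restriction $\mu$ to $\R_+$ has finite moments and satisfies \eqref{endpoint}. Suppose that, for some $B>0$,
\begin{equation}\label{even}
\int_{(-\infty,0)}t^{2n}\,d\nu(t)\le B\int_{\R_+}t^{2n}\,d\mu(t)\qquad(n\in\N).
\end{equation}
Then every $g$ in the closure of $\Pos$ in $L^2(\nu)$ is the sum of a series $\sum_na_nt^n$ with $a_n\ge0$ that converges in $L^2(\nu)$. Moreover, if $0<r<s_\mu$ and $N$ satisfy \eqref{N-r}, then
\begin{equation}\label{rate}
\Big\|g-\sum_{n<N}a_nt^n\Big\|_{L^2(\nu)}^2\le2(1+B)\int_{[r,\infty)}g^2\,d\nu.
\end{equation}
In particular, when $\nu$ is the Lebesgue measure on $[-1,1]$,
\begin{equation}\label{rate-leb}
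\Big\|g-\sum_{n<N}a_nt^n\Big\|_{L^2([-1,1])}^2\le4\int_{1-\frac{1}{2N+2}}^1g(t)^2\,dt\qquad\text{for all }N\in\N.
\end{equation}
\end{corollary}

\section{Closedness of the cone}

This section contains the whole proof of Theorem~\ref{thm-closed}.

\begin{proof}[Proof of Lemma~\ref{lem-tail}]
The right side of \eqref{N-r} is positive because $r<s_\mu$, while the left side tends to $0$ as $N\to\infty$ by dominated convergence. Thus \eqref{N-r} holds for large $N$.

Now assume \eqref{N-r} and let $p\in\Pos$. Comparing term by term, we have
\[
0\le R_Np(t)\le(t/r)^Np(r)\qquad\text{for }0\le t<r.
\]
Since $p$ is non-negative and non-decreasing on $\R_+$, it follows that
\[
\int_{[0,r)}(R_Np)^2\,d\mu\le p(r)^2\,\mu\big([r,\infty)\big)\le\int_{[r,\infty)}p^2\,d\mu.
\]
The integral of $(R_Np)^2$ over $[r,\infty)$ obeys the same final bound, because $0\le R_Np\le p$ there. Adding the two bounds gives \eqref{tail}.
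\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-closed}]
If $s_\mu=0$, then \eqref{endpoint}--\eqref{gram} force $\mu=0$ and $w_n=0$, $v_n=0$ for all $n$. So assume $s_\mu>0$; then $\|t^n\|_{L^2(\mu)}>0$ for all $n$. Define a linear map $T$ from the real polynomials to $\mathscr{H}$ by $T(t^n)=\lambda_nv_n$. By \eqref{gram} and \eqref{dominated},
\begin{equation}\label{compare}
\begin{aligned}
\|Tp\|^2&\ge\|p\|_{L^2(\mu)}^2&&\text{for every polynomial }p,\\
\|Tp\|^2&\le(1+C^2)\|p\|_{L^2(\mu)}^2&&\text{for every }p\in\Pos.
\end{aligned}
\end{equation}

Let $x\in\overline{\mathcal{C}}[\V]$ and choose $p_k=\sum_na_n^{(k)}t^n\in\Pos$ with $Tp_k\to x$. By the first inequality in \eqref{compare}, the $p_k$ form a Cauchy sequence in $L^2(\mu)$; call its limit $f$. For each $n$ the sequence $\{a_n^{(k)}\}_k$ is bounded, since $a_n^{(k)}\|t^n\|_{L^2(\mu)}\le\|p_k\|_{L^2(\mu)}$. Passing to a diagonal subsequence, we may assume that $a_n^{(k)}\to a_n\ge0$ for every $n$.

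Fix $0<r<s_\mu$ and let $N$ be large enough for \eqref{N-r} to hold. As $R_Np_k\in\Pos$, the second inequality in \eqref{compare} and Lemma~\ref{lem-tail} give
\[
\Big\|Tp_k-\sum_{n<N}a_n^{(k)}\lambda_nv_n\Big\|^2=\|TR_Np_k\|^2\le2(1+C^2)\int_{[r,\infty)}p_k^2\,d\mu.
\]
Letting $k\to\infty$, we obtain
\begin{equation}\label{remainder}
\Big\|x-\sum_{n<N}a_n\lambda_nv_n\Big\|^2\le2(1+C^2)\int_{[r,\infty)}f^2\,d\mu.
\end{equation}
The right side does not depend on $N$, and by \eqref{endpoint} it tends to $0$ as $r\uparrow s_\mu$. Hence $\sum_{n=0}^\infty a_n\lambda_nv_n$ converges to $x$, that is, $x\in\mathcal{C}[[\V]]$.
\end{proof}

\begin{remark*}
Qiu and Wang remark that the monomials in Theorem~\ref{thm-closed} may be replaced by continuous non-decreasing functions $h_n\ge0$ with $\sum_nh_n(t)/h_n(r)<\infty$ for $0\le t<r$. The proof above covers this variant, and needs neither continuity nor summability. Let $h_n\in L^2(\mu)$ be non-negative and non-decreasing on $\R_+$ and positive on $(0,\infty)$, and assume only that
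\[
\lim_{n\to\infty}h_n(t)/h_n(r)=0\qquad\text{for }0\le t<r.
\]
Read $h_n$ for $t^n$, $h_mh_n$ for $t^{m+n}$, and formal finite combinations of the $h_n$ for polynomials. In Lemma~\ref{lem-tail} and its proof, replace $(t/r)^N$ by $\sup_{n\ge N}h_n(t)/h_n(r)$. On $[0,r)$ this function is at most $1$ and tends pointwise to $0$ as $N\to\infty$, so no other change is needed.
\end{remark*}

\section{Applications in function theory}

\begin{proof}[Proof of Corollary~\ref{cor-line}]
The reduction to Theorem~\ref{thm-closed} is the one used in \cite{QW}. Take $\mathscr{H}=L^2(\nu)$, $\mathscr{K}=L^2((-\infty,0),\nu)$ and $\lambda_n=1$, and let $v_n$ and $w_n$ be the monomial $t^n$ in these two spaces. Then \eqref{gram} holds. We also have
\[
\langle w_n,w_m\rangle_{\mathscr{K}}\le B\int_{\R_+}t^{m+n}\,d\mu(t).
\]
Indeed, this is \eqref{even} when $m+n$ is even, and the left side is non-positive when $m+n$ is odd. Multiplying by $a_na_m\ge0$ and summing gives \eqref{dominated} with $C^2=B$. Theorem~\ref{thm-closed} now yields the expansion of $g$.

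In the proof of the theorem with $x=g$, the function $f$ is the restriction of $g$ to $\R_+$, so \eqref{remainder} becomes \eqref{rate}.

Finally, for the Lebesgue measure on $[-1,1]$ we may take $B=1$, and \eqref{N-r} reads $r/(2N+1)\le1-r$. This holds for $r=1-\frac{1}{2N+2}$, which proves \eqref{rate-leb}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BE}
P.~Borwein and T.~Erd\'elyi,
\emph{Generalizations of M\"untz's theorem via a Remez-type inequality for M\"untz spaces},
J. Amer. Math. Soc. \textbf{10} (1997), 327--349.

\bibitem{Deutsch}
F.~Deutsch,
\emph{Best approximation in inner product spaces},
CMS Books in Mathematics, Springer, New York, 2001.

\bibitem{Feller}
W.~Feller,
\emph{An introduction to probability theory and its applications}, Vol.~I, 3rd ed.,
Wiley, New York, 1968.

\bibitem{NW}
R.~D. Nussbaum and B.~Walsh,
\emph{Approximation by polynomials with nonnegative coefficients and the spectral theory of positive operators},
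Trans. Amer. Math. Soc. \textbf{350} (1998), 2367--2391.

\bibitem{QW}
Y.~Qiu and Z.~Wang,
\emph{The metric projections onto closed convex cones in a Hilbert space},
arXiv:2005.07372 (2020).

\bibitem{Toland}
J.~F. Toland,
\emph{Self-adjoint operators and cones},
J. London Math. Soc. (2) \textbf{53} (1996), 167--183.

\end{thebibliography}

\end{document}
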